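\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newtheorem{alg}{Algorithm}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\fd}{f_{\rm d}}
\newcommand{\fc}{f_{\rm c}}

\title{Lattice piecewise affine bounds for explicit linear MPC\\ without assuming complete sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper constructs disjunctive and conjunctive lattice piecewise affine (PWA) functions that enclose the control law of linear model predictive control (MPC). Xu, Lou, De Schutter and Xiong proved such an enclosure under the assumption that every affine piece of the law has been sampled. The enclosure given here holds for every sample set and is exact on each sampled critical region. The samples are generated on a grid that combines the state with a subgradient of the optimal cost. For an $n$-dimensional box with a fixed feasibility margin and optimal cost at most $\Delta^2$, a gap of at most $\varepsilon\le\Delta$ is guaranteed with $(O(\Delta/\varepsilon))^n$ samples. This bound does not otherwise depend on the horizon, the constraints, the number of pieces or the Lipschitz constant of the law. It is optimal up to an absolute constant in the base, for the number of samples and for the number of lattice terms. Moreover, if the constraint offsets are slightly perturbed at random and $n$ is fixed, a grid of polynomial size finds every affine piece with high probability, however thin its region is. The approximations are then error-free, and this can be verified deterministically.
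\end{abstract}

\section{Introduction}

Linear model predictive control (MPC) computes its input by solving a quadratic program (QP) at each sampling instant. The resulting control law is a continuous piecewise affine (PWA) function of the state, which explicit MPC calculates offline \cite{BMDP}. The law can be stored as a lattice PWA expression, that is, a maximum of minima or a minimum of maxima of affine functions \cite{Wen,Xu16}. These exact representations start from the full explicit solution, which can be exponentially large.

Xu, Lou, De Schutter and Xiong \cite{Xu21} instead build a disjunctive and a conjunctive lattice function from samples. Their main theorem states that if all distinct affine pieces of the law have been sampled, the first function is a lower bound and the second is an upper bound. Equality of the two then shows that both are error-free. However, they test only a necessary condition for the hypothesis, they check equality statistically, and they do not bound the number of samples needed. If a piece is missed, the two functions can coincide and both be wrong.

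Other guarantees for approximate MPC rest on statistical validation \cite{Hertneck}, on mixed-integer or global optimization \cite{Fabiani,Bemporad26}, or on Lipschitz interpolation \cite{Canale}. In the last approach the sample size grows with the Lipschitz constant of the law. That constant can be arbitrarily large, and it is NP-hard to compute even for a scalar parameter \cite{LLY}. Sampled local affine laws are also used in the recent scheme \cite{Zuliani}, which monitors its accuracy at the visited states. Closest to the present work are methods that exploit the convexity of the optimal cost \cite{JG,BF,JM}. They refine a partition or a polytope until a cost tolerance is met, and strong convexity turns a cost error into an input error.

In this paper the theorem of \cite{Xu21} is strengthened in three ways.
\begin{enumerate}
\item The sampling hypothesis is removed. With differently chosen terms, the lattice bounds hold for every sample set, and their gap is bounded a priori (Theorem~\ref{thm:main}). The original approximations of \cite{Xu21} also become unconditional bounds after shifts computed by linear programming (Corollary~\ref{cor:xu}).
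\item The hypothesis is itself proved for a suitable grid. In fixed state dimension, one grid of polynomial size finds all affine pieces for most values of the constraint offsets (Theorem~\ref{thm:complete}). No prescribed set of states has this property (Example~\ref{ex:thin}).
\item The a priori bound is shown to be optimal in every dimension, up to an absolute constant in the base of the exponential (Theorem~\ref{thm:lower}).
\end{enumerate}

Several ingredients are classical. The sampling coordinates are Minty's parametrization of a subdifferential \cite{Minty}, and placing a net in them follows Dudley's approximation of convex bodies \cite{Dudley}. The lower bound uses disjoint caps, as do the entropy bounds in \cite{Dudley,Bronshtein}. The probabilistic model is that of smoothed analysis \cite{ST}, with only right-hand sides perturbed as in \cite{KS}; see \cite{LS} for the smoothed length of a one-parameter QP path. Integrating a Jacobian over random offsets is an idea used in \cite{HR} for neural networks. For sampling, however, a bound on the number of regions is not enough. We need a lower bound on the size of every region, and this is supplied by Lemma~\ref{lem:fat}.

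Section~2 recalls the MPC problem and the result of \cite{Xu21}. Section~3 describes the sampling and the lattice functions. Their error and complexity are analyzed in Section~4. Section~5 gives an example, and Section~6 concludes.

\section{Preliminaries}

\subsection{Explicit linear MPC problem}

Given the state $x=x_0\in\mathbb R^n$, consider
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_U\quad & x_{N_p}^TQ_{N_p}x_{N_p}+\sum_{k=0}^{N_p-1}\big(x_k^TQ_kx_k+u_k^TQ_uu_k\big)\\
\text{s.t.}\quad & x_{k+1}=Ax_k+Bu_k,\quad (x_k,u_k)\in\mathcal G\quad(0\le k<N_p),\qquad x_{N_p}\in\mathcal F,
\end{aligned}
\end{equation}
where $U$ stacks the inputs, $\mathcal G$ and $\mathcal F$ are polyhedra, $Q_k\succeq0$ and $Q_u\succ0$. Eliminating the predicted states gives
\begin{equation}\label{eq:qp}
V(x)=\min_U\{J(x,U): GU\le w+Ex\}.
\end{equation}
There are $p$ constraints, and $J$ is a positive semidefinite quadratic form in $(x,U)$ that is strictly convex in $U$. We write $u$ for the first entry of $U$ and $u^*(x)$ for its optimal value. Any other entry can be treated in the same way with the same samples. The cost is scaled so that $Q_u\succeq I$, whence
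\begin{equation}\label{eq:scale}
u^2\le J(x,U)\qquad\text{for all }(x,U).
\end{equation}
The function $V$ is convex and $u^*$ is continuous PWA on the set of feasible states \cite{BMDP}. As in \cite{Xu21}, the domain of interest $\Omega$ is a full-dimensional box of feasible states. The Euclidean norm is denoted by $|\cdot|$.

The Karush--Kuhn--Tucker (KKT) conditions of \eqref{eq:qp} are
\begin{equation}\label{eq:kkt}
\nabla_UJ(x,U)+2G^T\lambda=0,\qquad 0\le\lambda\ \perp\ w+Ex-GU\ge0 .
\end{equation}
If they hold, then
\begin{equation}\label{eq:g}
g=\nabla_xJ(x,U)-2E^T\lambda
\end{equation}
is a subgradient of $V$ at $x$. Indeed, the convex function $J+2\lambda^T(GU-Ex-w)$ is at most $J$ on feasible pairs, and at $(x,U)$ it has value $V(x)$ and gradient $(g,0)$.

A \emph{basis} is a set $\cA\subseteq\{1,\dots,p\}$, possibly empty, for which $G_\cA$ has full row rank. Imposing the constraints in $\cA$ as equalities and dropping the others yields a solution and multipliers that are affine in $x$. Let $u_\cA(x)$ be the first entry of this solution. Let $r_{\cA,j}(x)$ be the multiplier of constraint $j$ if $j\in\cA$, and its slack otherwise. Then $u^*=u_\cA$ on the \emph{critical region}
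\[
\CR_\cA=\{x: r_{\cA,j}(x)\ge0,\ j=1,\dots,p\}.
\]
By Carath\'eodory's theorem for cones, every feasible state lies in some $\CR_\cA$. The sets $\CR_\cA\cap\Omega$ are closed and finite in number, so those with nonempty interior already cover $\Omega$. No nondegeneracy is assumed.

\subsection{Lattice PWA approximation}

A disjunctive lattice PWA function is a maximum of finitely many \emph{terms}, each a minimum of finitely many affine \emph{literals}. In a conjunctive function, maximum and minimum are exchanged.

In \cite{Xu21}, points $x_i\in\Omega$ are chosen in the interior of regions on which the order of the affine pieces is constant, and the piece $\ell_i$ at each $x_i$ is recorded. The approximations and their gap are
\begin{equation}\label{eq:xu}
\hat f_{\rm d}=\max_i\min_{j:\,\ell_j(x_i)\ge\ell_i(x_i)}\ell_j,\qquad
\hat f_{\rm c}=\min_i\max_{j:\,\ell_j(x_i)\le\ell_i(x_i)}\ell_j,\qquad
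\hat\varepsilon=\max_\Omega(\hat f_{\rm c}-\hat f_{\rm d}).
\end{equation}

\begin{assum}[Complete sampling]\label{as:complete}
Each affine function that agrees with $u^*$ on a nonempty open subset of $\Omega$ occurs among the recorded pieces.
\end{assum}

The main theorem of \cite[Section~4.1]{Xu21} says that under Assumption~\ref{as:complete},
\begin{equation}\label{eq:xuthm}
-\hat\varepsilon\le\hat f_{\rm d}-u^*\le0\le\hat f_{\rm c}-u^*\le\hat\varepsilon\qquad\text{on }\Omega .
\end{equation}
Assumption~\ref{as:complete} is not imposed in what follows.

\section{Lattice PWA bounds on the explicit linear MPC control law}

A \emph{sample} consists of a feasible state $x_i$, the solution of \eqref{eq:qp} there, a subgradient $g_i$ of $V$ at $x_i$, and a basis $\cA_i$ with $x_i\in\CR_{\cA_i}$. The state need not lie in $\Omega$. We write
\[
\bar u_i=u^*(x_i),\qquad a_i(x)=V(x_i)+g_i^T(x-x_i),\qquad i=1,\dots,N .
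\]
The family $\cS$ consists of the bases $\cA_i$ for which $\CR_{\cA_i}\cap\Omega$ has nonempty interior.

\subsection{Generation of sample points in proximal coordinates}\label{sec:grid}

For the sampling scheme, let $\Omega$ lie in the interior of the feasible set. Let $\Omega^+$ be $\Omega$ enlarged about its center by a factor $1+\mu$, and choose $\mu,\Delta>0$ such that
\begin{equation}\label{eq:Delta}
\Omega^+\text{ is feasible and }V\le\Delta^2\text{ on }\Omega^+ .
\end{equation}
By convexity, \eqref{eq:Delta} can be checked at the $2^n$ vertices of $\Omega^+$.

Scale an edge of $\Omega$ to $[-1,1]$. Cut it at $0$ and at $\pm(1+\mu-2^k\mu)$ for all integers $k\ge1$ with $2^k\mu<1+\mu$. This gives
\[
m=2\lceil\log_2(1+1/\mu)\rceil
\]
intervals, none of which is longer than its distance to $\pm(1+\mu)$. Doing so in each coordinate divides $\Omega$ into $m^n$ boxes. For such a box $C$, let $c$ be its center and $D$ the diagonal matrix of its side lengths. Then
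\begin{equation}\label{eq:room}
x+D[-1,1]^n\subseteq\Omega^+\qquad\text{for all }x\in C .
\end{equation}

Put $\beta=\Delta/\sqrt n$. For $y\in\mathbb R^n$, consider the strictly convex QP
\begin{equation}\label{eq:prox}
\min_{x,U}\ \{J(x,U)+\beta^2|D^{-1}x-y|^2: GU\le w+Ex\},
\end{equation}
in which the state is also a decision variable. Its KKT conditions are exactly \eqref{eq:kkt} together with
\begin{equation}\label{eq:y}
y=D^{-1}x+\frac{Dg}{2\beta^2},\qquad g\text{ as in \eqref{eq:g}}.
\end{equation}
So solving \eqref{eq:prox} produces a sample. We call $y$ the \emph{proximal coordinate} of $(x,g)$.

\begin{alg}[Sampling on the proximal grid]\label{alg:grid}\mbox{}\\
\textbf{Input:} problem \eqref{eq:qp}, the box $\Omega$, the numbers $\mu,\Delta$, and an integer $\nu\ge1$.\\
\textbf{Output:} a sample set.
\begin{enumerate}
\item For each box $C$, list the points $y=D^{-1}c+k/\nu$ with $k\in\mathbb Z^n$ and $\|k\|_1\le n(\nu+\frac12)$.
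\item Solve \eqref{eq:prox} at each listed point and record the sample.
\end{enumerate}
\end{alg}

\begin{lem}\label{lem:grid}
Suppose that \eqref{eq:Delta} holds, and let $Y_C=\{y:\|y-D^{-1}c\|_1\le n\}$.
\begin{enumerate}
\item[(a)] If $x\in C$ and $g$ is a subgradient of $V$ at $x$, the proximal coordinate of $(x,g)$ lies in $Y_C$. Each point of $Y_C$ is within distance $\sqrt n/(2\nu)$ of a grid point of $C$.
\item[(b)] Algorithm~\ref{alg:grid} generates $N\le(2em(\nu+1))^n$ samples.
\item[(c)] These samples satisfy $V-\max_ia_i\le\Delta^2/(8\nu^2)$ on $\Omega$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{eq:room} and $V\ge0$,
\[
\|Dg\|_1\le V(x+D\operatorname{sign}g)-V(x)\le\Delta^2 .
\]
Hence $D^{-1}(x-c)$ and $Dg/(2\beta^2)$ both have $1$-norm at most $n/2$. For the second claim, round each entry of $\nu(y-D^{-1}c)$ to the nearest integer.

(b) The unit cubes centered at the admissible $k$ lie in the $1$-norm ball of radius $n(\nu+1)$. That ball has volume $(2n(\nu+1))^n/n!\le(2e(\nu+1))^n$.

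(c) Let $x\in C$, let $g$ be a subgradient at $x$, and let $y$ be the proximal coordinate. Let sample $i$ come from a grid point $y_i$ of $C$ with $|y-y_i|\le\sqrt n/(2\nu)$. Put $\xi=D^{-1}(x-x_i)$ and $\xi'=D(g-g_i)/(2\beta^2)$, so that $\xi+\xi'=y-y_i$. Since $V(x)-V(x_i)\le g^T(x-x_i)$,
\[
V(x)-a_i(x)\le(g-g_i)^T(x-x_i)=2\beta^2\xi^T\xi'\le\frac{\beta^2}{2}|\xi+\xi'|^2\le\frac{\Delta^2}{8\nu^2}.\qedhere
\]
\end{proof}

\subsection{Lattice PWA bounds based on sample points}

Take any nonempty sample set, and a number $\tau>0$ such that
\begin{equation}\label{eq:tau}
V-\max_ia_i\le\tau^2\qquad\text{on }\Omega .
\end{equation}
Such a number can always be computed. The polytopes
\[
\Omega_i=\{x\in\Omega: a_i(x)\ge a_k(x)\text{ for all }k\}
\]
cover $\Omega$, and the convex function $V-a_i$ attains its maximum over $\Omega_i$ at a vertex. After Algorithm~\ref{alg:grid} no computation is needed, and we take $\tau=\Delta/(\sqrt8\,\nu)$.

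To sample $i$ we attach the error radius
\begin{equation}\label{eq:rhoi}
\rho_i(x)=\tau+\frac1{2\tau}\max_k\big(a_k(x)-a_i(x)\big).
\end{equation}
For $\cA\in\cS$, choose an interior point $x_\cA$ of $\CR_\cA\cap\Omega$. Each $r_{\cA,j}$ that is not identically zero is positive at $x_\cA$. With $j$ ranging over these indices, define
\begin{equation}\label{eq:rhoA}
\gamma_\cA(x)=\max\Big\{0,\ \max_j\frac{-r_{\cA,j}(x)}{r_{\cA,j}(x_\cA)}\Big\},\qquad
\rho_\cA(x)=2L\operatorname{diam}(\Omega)\,\gamma_\cA(x),
\end{equation}
where $L$ is any upper bound on the Lipschitz constant of $u^*$ on $\Omega$.

\begin{rem}
None of the error or sample bounds below depends on $L$, so a crude value is sufficient. The gradients of the $u_\cA$ solve nonsingular linear systems formed from $J$, $G$ and $E$. For rational data, Cramer's rule therefore gives a valid $L$ of polynomial bit length without any enumeration. Once the sampled regions cover $\Omega$, one may use $L=\max_{\cA\in\cS}|\nabla u_\cA|$.
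\end{rem}

\begin{lem}\label{lem:terms}
For all $i$ and all $\cA\in\cS$,
\[
|u^*-\bar u_i|\le\rho_i,\qquad |u^*-u_\cA|\le\rho_\cA\qquad\text{on }\Omega .
\]
Moreover, $\rho_i=\tau$ on $\Omega_i$, and $\rho_\cA=0$ on $\CR_\cA$.
\end{lem}

\begin{proof}
Let $U_i$ be optimal at $x_i$. The quadratic function $J(x,U)-a_i(x)$ is nonnegative on the convex set of feasible pairs and vanishes at $(x_i,U_i)$. Its derivative there in each feasible direction is therefore nonnegative. Expanding about $(x_i,U_i)$ and using \eqref{eq:scale}, we obtain for every feasible pair
\[
J(x,U)-a_i(x)\ge J(x-x_i,U-U_i)\ge(u-\bar u_i)^2 .
\]
Taking $U$ optimal at $x\in\Omega$ and using \eqref{eq:tau} gives
\[
(u^*(x)-\bar u_i)^2\le V(x)-a_i(x)\le\tau^2+\max_k\big(a_k(x)-a_i(x)\big)\le\rho_i(x)^2 .
\]

For the second inequality, put $\gamma=\gamma_\cA(x)$ and $x'=(x+\gamma x_\cA)/(1+\gamma)$. All $r_{\cA,j}(x')$ are nonnegative, so $x'\in\CR_\cA\cap\Omega$. The function $u^*-u_\cA$ vanishes at $x'$ and is $2L$-Lipschitz on $\Omega$, and $|x-x'|\le\gamma\operatorname{diam}(\Omega)$. This proves the inequality. The last two claims follow from the definitions.
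\end{proof}

The approximations are
\begin{equation}\label{eq:f}
\begin{aligned}
\fd&=\max\Big\{\max_i(\bar u_i-\rho_i),\ \max_{\cA\in\cS}(u_\cA-\rho_\cA)\Big\},\\
\fc&=\min\Big\{\min_i(\bar u_i+\rho_i),\ \min_{\cA\in\cS}(u_\cA+\rho_\cA)\Big\}.
\end{aligned}
\end{equation}
Each radius is a maximum of affine functions. Hence $\fd$ is a disjunctive and $\fc$ a conjunctive lattice PWA function, with at most $2N$ terms each. Unlike in \eqref{eq:xu}, the literals need not be pieces of $u^*$.

\subsection{Verification and re-sampling}

Whether the sampled regions cover $\Omega$ can be decided exactly. Missing regions are then added by the usual exploration of the state space, as in \cite{BMDP}.

\begin{alg}[Verification and re-sampling]\label{alg:cover}\mbox{}\\
\textbf{Input:} a sample set.\\
\textbf{Output:} a sample set for which the regions $\CR_\cA$, $\cA\in\cS$, cover $\Omega$.
\begin{enumerate}
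\item List the open cells into which the hyperplanes $r_{\cA,j}=0$ cut $\Omega$, for $\cA\in\cS$ and nonconstant $r_{\cA,j}$.
\item If each cell lies in some $\CR_\cA$ with $\cA\in\cS$, stop.
\item Otherwise draw a state uniformly from an uncovered cell, add its sample, and return to step~1.
\end{enumerate}
\end{alg}

\begin{lem}\label{lem:cover}
With probability one, Algorithm~\ref{alg:cover} stops after finitely many rounds. Whenever it stops, the sampled regions cover $\Omega$ and Assumption~\ref{as:complete} holds for the pieces $u_\cA$, $\cA\in\cS$.
\end{lem}

\begin{proof}
A cell is either contained in a given sampled region or disjoint from it. A random state almost surely avoids the finitely many sets $\CR_\cA\cap\Omega$ with empty interior. So step~3 adds a new basis to $\cS$, which can happen only finitely often. At termination the sampled regions cover a dense subset of $\Omega$, and hence all of $\Omega$. An open set on which $u^*$ equals an affine function $\ell$ then meets the interior of some sampled $\CR_\cA$, so $\ell=u_\cA$.
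\end{proof}

\section{Approximation error and computational complexity}

\subsection{Deviation between the two bounds}

\begin{thm}\label{thm:main}
Construct $\fd$ and $\fc$ by \eqref{eq:f} from any nonempty sample set, and let $\varepsilon=\max_\Omega(\fc-\fd)$.
\begin{enumerate}
\item[(a)] We have $\varepsilon\le2\tau$ and
\begin{equation}\label{eq:main}
-\varepsilon\le\fd-u^*\le0\le\fc-u^*\le\varepsilon\qquad\text{on }\Omega .
\end{equation}
In particular, $\varepsilon=0$ implies $\fd=\fc=u^*$ on $\Omega$.
\item[(b)] If \eqref{eq:Delta} holds and the samples come from Algorithm~\ref{alg:grid}, then $\varepsilon\le\Delta/(\sqrt2\,\nu)$. Consequently, $\varepsilon\le\varepsilon_0$ is guaranteed with
\begin{equation}\label{eq:N}
N\le m^n\Big(\frac{4\Delta}{\varepsilon_0}+11\Big)^n
\end{equation}
samples, for any $\varepsilon_0>0$.
\item[(c)] For each $\cA\in\cS$ we have $\fd=\fc=u^*$ on $\CR_\cA\cap\Omega$. After Algorithm~\ref{alg:cover}, $\varepsilon=0$.
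\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:terms}, each term of $\fd$ is at most $u^*$ and each term of $\fc$ is at least $u^*$. This gives \eqref{eq:main}. On $\Omega_i$ we have $\fc-\fd\le2\rho_i=2\tau$, which completes (a).

By Lemma~\ref{lem:grid}(c), $\tau=\Delta/(\sqrt8\,\nu)$ satisfies \eqref{eq:tau}, so $\varepsilon\le\Delta/(\sqrt2\,\nu)$. For $\nu=\lceil\Delta/(\sqrt2\,\varepsilon_0)\rceil$ we have $2e(\nu+1)\le4\Delta/\varepsilon_0+11$, and Lemma~\ref{lem:grid}(b) yields \eqref{eq:N}.

Finally, $\fc-\fd\le2\rho_\cA=0$ on $\CR_\cA\cap\Omega$. Together with (a) and Lemma~\ref{lem:cover}, this proves (c).
\end{proof}

Parts (a) and (b) remain true if the terms indexed by $\cS$ are omitted. In that case $L$ is not used at all.

\subsubsection{Unconditional bounds for the original approximations}

In the experiments of \cite{Xu21}, the functions \eqref{eq:xu} have very few terms after simplification, so one may prefer them for online use. Our samples certify them without Assumption~\ref{as:complete}. Define
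\[
\eta_{\rm d}=\tau+\max_i\max_{x\in\Omega_i}\big(\hat f_{\rm d}(x)-\bar u_i\big),\qquad
\eta_{\rm c}=\tau+\max_i\max_{x\in\Omega_i}\big(\bar u_i-\hat f_{\rm c}(x)\big),
\]
where $i$ ranges over the nonempty $\Omega_i$. The terms of $\hat f_{\rm d}$ are concave and those of $\hat f_{\rm c}$ are convex. So these numbers are found by one linear program for each term and each $i$.

\begin{cor}\label{cor:xu}
Whatever points were used to build \eqref{eq:xu}, on $\Omega$ we have
\[
-\hat\varepsilon-\eta_{\rm c}\le\hat f_{\rm d}-u^*\le\eta_{\rm d},\qquad
-\eta_{\rm c}\le\hat f_{\rm c}-u^*\le\hat\varepsilon+\eta_{\rm d}.
\]
The shifts are within $2\tau$ of the best possible ones:
\[
\eta_{\rm d}\le\max_\Omega(\hat f_{\rm d}-u^*)+2\tau,\qquad
\eta_{\rm c}\le\max_\Omega(u^*-\hat f_{\rm c})+2\tau .
\]
In particular, both are at most $2\tau$ whenever \eqref{eq:xuthm} holds.
\end{cor}

\begin{proof}
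Lemma~\ref{lem:terms} gives $|u^*-\bar u_i|\le\tau$ on $\Omega_i$. This implies $\hat f_{\rm d}-\eta_{\rm d}\le u^*\le\hat f_{\rm c}+\eta_{\rm c}$, as well as the upper bounds on the shifts. The other two inequalities follow from $\hat f_{\rm c}-\hat f_{\rm d}\le\hat\varepsilon$.
\end{proof}

\subsubsection{Validity of Assumption~\ref{as:complete} on the proximal grid}

We now show that for most offsets $w$, Algorithm~\ref{alg:grid} alone finds every piece. To fix the scale of $w$, normalize the constraint rows so that
\begin{equation}\label{eq:rows}
(G_jU-E_jx)^2\le J(x,U)\qquad\text{for all }(x,U)\text{ and all }j .
\end{equation}
This is possible when $Q_0\succ0$, and the choice of $Q_0$ does not affect $u^*$. If all weights in \eqref{eq:mpc} are $\succeq I$, then describing $\mathcal G$ and $\mathcal F$ by unit normals gives \eqref{eq:rows} for every horizon.

\begin{thm}\label{thm:complete}
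Suppose that \eqref{eq:rows} holds and that $w_1,\dots,w_p$ are independent, with densities at most $1/\sigma$. Let $\mu$ and $\Delta$ be constants for which \eqref{eq:Delta} holds almost surely. Choose $\nu$ such that
\[
\alpha=\frac{3(n+1)\Delta}{2\sigma\nu}\le1 .
\]
Then, except with probability at most
\begin{equation}\label{eq:fail}
p\,(3m)^n\Big(1+\frac{2\sqrt n\,p\Delta}{\sigma}\Big)^n\alpha\ln\frac e\alpha ,
\end{equation}
Algorithm~\ref{alg:grid} records every basis whose critical region meets $\Omega$. In that case Assumption~\ref{as:complete} holds, Algorithm~\ref{alg:cover} stops without re-sampling, and $\fd=\fc=u^*$ on $\Omega$.
\end{thm}

For fixed $n$ and $\mu$, the failure probability is at most $\delta$ for a value of $\nu$ of order $(1+p\Delta/\sigma)^{n+1}/\delta$, up to a logarithmic factor. The grid then has size polynomial in $p$, $\Delta/\sigma$ and $1/\delta$, and it does not depend on $w$. For example, each constraint may be tightened by an independent uniform amount in $[0,\sigma]$, with \eqref{eq:Delta} checked for the tightest offsets. The law that is recovered exactly is that of the tightened problem.

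The proof uses a lemma on projections onto a random polyhedron. Let $v_1,\dots,v_p$ be vectors of norm at most one in a Euclidean space. Let $\pi$ be a linear map from $\mathbb R^n$ into that space with $\|\pi y\|\le\beta|y|$. Call $\cA$ \emph{independent} if the $v_j$, $j\in\cA$, are linearly independent. For such a set, let $\zeta_\cA(y)$ be the projection of $\pi y$ onto $\{\zeta:\langle v_j,\zeta\rangle=w_j,\ j\in\cA\}$, and write
\[
\pi y-\zeta_\cA(y)=\sum_{j\in\cA}\lambda_{\cA,j}(y)\,v_j .
\]
For $j\in\cA$, let $d_{\cA,j}\in(0,1]$ be the distance from $v_j$ to the span of the $v_l$, $l\in\cA\setminus\{j\}$. Define
\[
s_{\cA,j}(y)=\begin{cases}d_{\cA,j}\,\lambda_{\cA,j}(y),& j\in\cA,\\ w_j-\langle v_j,\zeta_\cA(y)\rangle,& j\notin\cA .\end{cases}
\]
These affine functions are $\beta$-Lipschitz. For $j\notin\cA$ this is clear. For $j\in\cA$, we have $s_{\cA,j}(y)=\langle q,\pi y-\zeta_\cA(y)\rangle$, where $q$ is a unit vector in the span of the $v_l$, $l\in\cA$, orthogonal to all of them except $v_j$. The claim follows because $\langle q,\zeta_\cA(y)\rangle$ does not depend on $y$.

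\begin{lem}\label{lem:fat}
Let $Y\subset\mathbb R^n$ be a $1$-norm ball of radius $n$. For independent $\cA$, put
\[
K_\cA=\{y\in Y: s_{\cA,j}(y)\ge0\text{ for all }j\}.
\]
Let the $w_j$ be independent with densities at most $1/\sigma$, and let $\kappa>0$ satisfy $\alpha=3\kappa/\sigma\le1$. Then, except with probability at most
\[
p\,3^n(1+2np\beta/\sigma)^n\,\alpha\ln(e/\alpha),
\]
every nonempty $K_\cA$ contains a point at which all $s_{\cA,j}$ exceed $\kappa/(n+1)$.
\end{lem}

\begin{proof}
\emph{Step 1: a fixed point.} Fix $y$, an index set $\cI$, and an index $j\notin\cI$. Call an independent set $\cB$, disjoint from $\cI$, \emph{optimal at $y$} if $s_{\cB,l}(y)\ge0$ for all $l\notin\cI$. In that case $\zeta_\cB(y)$ is the projection of $\pi y$ onto the polyhedron
\[
\{\zeta:\langle v_l,\zeta\rangle\le w_l,\ l\notin\cI\}.
\]
This notion does not involve $w_\cI$.

Almost surely at most one set is optimal at $y$. Indeed, two optimal sets $\cB$ and $\cB'$ give the same projection. So any $l\in\cB'\setminus\cB$ satisfies $s_{\cB,l}(y)=0$, an equation that determines $w_l$ from $w_\cB$.

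We claim that for every $t>0$,
\begin{equation}\label{eq:small}
\mathbb P\big[\text{some set $\cB$ optimal at $y$ has }s_{\cB,j}(y)\le t\big]\le3t/\sigma .
\end{equation}
Fix all offsets except $w_j$. Let $Z$ be the polyhedron defined by the constraints outside $\cI\cup\{j\}$. If $Z$ is empty, no set is optimal. Otherwise define the Lipschitz function
\[
\varphi(\lambda)=\big\langle v_j,\operatorname{proj}_Z(\pi y-\lambda v_j)\big\rangle,\qquad\lambda\ge0 .
\]
If $\cB$ is optimal and $j\notin\cB$, then $s_{\cB,j}(y)=w_j-\varphi(0)$. Such sets contribute only values of $w_j$ in an interval of length $t$.

If $\cB$ is optimal and $j\in\cB$, the KKT conditions show that $\zeta_\cB(y)=\operatorname{proj}_Z(\pi y-\lambda v_j)$ with $\lambda=\lambda_{\cB,j}(y)$. Hence $w_j=\varphi(\lambda)$. The map $w_j\mapsto\lambda_{\cB,j}(y)$ is affine with slope $-d_{\cB,j}^{-2}$, since $d_{\cB,j}^{-2}$ is the corresponding diagonal entry of the inverse Gram matrix. The values of $w_j$ for which $\cB$ is optimal and $s_{\cB,j}(y)\le t$ form an interval, and this map sends it onto an interval $\Lambda_\cB\subseteq[0,t/d_{\cB,j}]$. On $\Lambda_\cB$, the function $\varphi$ is the inverse map. So in the interior of $\Lambda_\cB$,
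\[
|\varphi'(\lambda)|=d_{\cB,j}^2\le\min\{1,t^2/\lambda^2\}.
\]
The right-hand side does not depend on $\cB$. Therefore $\varphi(\bigcup_\cB\Lambda_\cB)$ has measure at most
\[
\int_0^\infty\min\{1,t^2/\lambda^2\}\,d\lambda=2t .
\]
The density bound for $w_j$ now gives \eqref{eq:small}.

\emph{Step 2: a fixed face.} Fix a $k$-dimensional face $\Phi$ of $Y$, where $0\le k\le n$, a set $\cI$ of $k$ indices, and $j\notin\cI$. Let $\mathcal E(\Phi,\cI,j)$ be the event that for some independent $\cA$ and some $y\in K_\cA\cap\Phi$,
\[
s_{\cA,i}(y)=0\quad(i\in\cI),\qquad s_{\cA,j}(y)\le\kappa .
\]
Suppose that it occurs, and put $\cB=\cA\setminus\cI$. The multipliers indexed by $\cA\cap\cI$ vanish. So $\zeta_\cB(y)=\zeta_\cA(y)$, and the remaining multipliers agree. Thus $\cB$ is optimal at $y$ in the sense of Step~1, and
\[
w_\cI=T_\cB(y):=\big(\langle v_i,\zeta_\cB(y)\rangle\big)_{i\in\cI}.
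\]

Project the vectors $v_i$, $i\in\cI$, onto the orthogonal complement of the span of the $v_l$, $l\in\cB$. Let $\omega_\cB\in[0,1]$ be the $k$-volume of the parallelepiped spanned by the projections. The linear part of $T_\cB$ is $\pi$ followed by taking inner products with these projections. Hence the Jacobian determinant of $T_\cB$ on $\Phi$ is at most $\beta^k\omega_\cB$ in absolute value. We also have
\begin{equation}\label{eq:compare}
s_{\cA,j}(y)\ge\omega_\cB\,s_{\cB,j}(y).
\end{equation}
For $j\notin\cB$ this holds because the two slacks are equal. For $j\in\cB$, write $[\cA]$ for the volume spanned by the $v_l$, $l\in\cA$. All the vectors have norm at most one, so $[\cA]\ge\omega_\cB[\cB]$ and $[\cA\setminus\{j\}]\le[\cB\setminus\{j\}]$. It follows that
\[
d_{\cA,j}=\frac{[\cA]}{[\cA\setminus\{j\}]}\ge\omega_\cB\frac{[\cB]}{[\cB\setminus\{j\}]}=\omega_\cB\,d_{\cB,j},
\]
which proves \eqref{eq:compare}.

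The event therefore implies $w_\cI\in\bigcup_\cB T_\cB(P_\cB)$, where
\[
P_\cB=\{y\in\Phi:\ \cB\text{ is optimal at }y,\ \ \omega_\cB\,s_{\cB,j}(y)\le\kappa\}.
\]
Neither $T_\cB$ nor $P_\cB$ depends on $w_\cI$, whose density is at most $\sigma^{-k}$. Conditioning on the other offsets and applying Fubini's theorem gives
\[
\mathbb P[\mathcal E(\Phi,\cI,j)]\le\Big(\frac\beta\sigma\Big)^k\int_\Phi\mathbb E\,W(y)\,dy,\qquad
W(y)=\sum_\cB\omega_\cB\mathbf 1[y\in P_\cB].
\]
For $k=0$, the integral means evaluation at the vertex and $\omega_\cB=1$.

For fixed $y$, the sum $W(y)$ almost surely has at most one nonzero term. So $W(y)\le1$, and $W(y)>\theta>0$ implies that an optimal set has $s_{\cB,j}(y)\le\kappa/\theta$. By \eqref{eq:small},
\[
\mathbb E\,W(y)\le\int_0^1\min\{1,\alpha/\theta\}\,d\theta=\alpha\ln(e/\alpha).
\]
The polytope $Y$ has $3^n$ nonempty faces, itself included. Its diameter is $2n$, so $\vol_k\Phi\le(2n)^k$. For each face there are at most $p^{k+1}$ pairs $(\cI,j)$. The union of all the events $\mathcal E(\Phi,\cI,j)$ thus has at most the probability stated in the lemma.

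\emph{Step 3: conclusion.} Suppose that none of these events occurs and that $K_\cA\ne\emptyset$. Let $y$ be a vertex of $K_\cA$, lying in the relative interior of a $k$-dimensional face $\Phi$ of $Y$. Among the $s_{\cA,i}$ that vanish at $y$, there are $k$ whose gradients along $\Phi$ are linearly independent. Let $\cI$ be their index set. Since no $\mathcal E(\Phi,\cI,j)$ occurs, $s_{\cA,j}(y)>\kappa$ for all $j\notin\cI$. A small move within $\Phi$ then makes all the $s_{\cA,j}$ positive.

So no $s_{\cA,j}$ vanishes identically on $K_\cA$, and at every vertex each of them is either zero or larger than $\kappa$. Choose at most $n+1$ vertices with the same affine hull as $K_\cA$. Each $s_{\cA,j}$ exceeds $\kappa$ at one of them, so their centroid is the required point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Fix a box $C$. Give the pairs $\zeta=(x,U)$ the Euclidean norm defined by $\|\zeta\|^2=J(x,U)+\beta^2|D^{-1}x|^2$. Define $v_j$ and $\pi$ by
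\[
\langle v_j,\zeta\rangle=G_jU-E_jx,\qquad\langle\pi y,\zeta\rangle=\beta^2y^TD^{-1}x .
\]
Then $\|v_j\|\le1$ by \eqref{eq:rows}, and $\|\pi y\|\le\beta|y|$. The objective of \eqref{eq:prox} differs from $\|\zeta-\pi y\|^2$ by a quantity independent of $\zeta$. So \eqref{eq:prox} is the projection of $\pi y$ onto $\{\zeta:\langle v_j,\zeta\rangle\le w_j\text{ for all }j\}$, with the same multipliers.

Apply Lemma~\ref{lem:fat} to each of the $m^n$ boxes, with $Y=Y_C$ and $\kappa=(n+1)\Delta/(2\nu)$. The total failure probability is at most \eqref{eq:fail}. Assume that no failure occurs and that \eqref{eq:Delta} holds.

Let $\cA$ be a basis and $x\in\CR_\cA\cap C$. The set $\cA$ is independent, because $G_\cA$ has full row rank. Define $g$ and $y$ by \eqref{eq:g} and \eqref{eq:y}, using the multipliers of $\cA$. The KKT conditions of \eqref{eq:prox} hold at $y$, and $y\in Y_C$ by Lemma~\ref{lem:grid}(a). Hence $y\in K_\cA$.

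By Lemma~\ref{lem:fat}, there is a point of $Y_C$ at which all $s_{\cA,j}$ exceed $\Delta/(2\nu)$. Moving to the nearest grid point changes each of them by at most $\beta\sqrt n/(2\nu)=\Delta/(2\nu)$. At that grid point, the solution of \eqref{eq:prox} therefore has active set exactly $\cA$, with positive multipliers. Since $G_\cA$ has full row rank, the multipliers in \eqref{eq:kkt} are unique there. So $\cA$ is the only basis whose region contains the sampled state, and it is recorded.

The regions indexed by $\cS$ now cover $\Omega$. The remaining claims follow from Lemma~\ref{lem:cover} and Theorem~\ref{thm:main}(c).
\end{proof}

\begin{rem}
In this situation one may also build \eqref{eq:xu} from a generic point of each $\CR_\cA\cap\Omega$, $\cA\in\cS$. No further QP is needed, and \eqref{eq:xuthm} then holds with its hypothesis verified.
\end{rem}

\subsection{Complexity analysis}

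\subsubsection{Online evaluation and storage}

All the radii \eqref{eq:rhoi} share the quantity $\max_ka_k(x)$, which is computed once. Storing and evaluating \eqref{eq:f} therefore takes $O(nN+np|\cS|)$ numbers and operations. Without the terms indexed by $\cS$, it takes $O(nN)$.

\subsubsection{Offline complexity}

Algorithm~\ref{alg:grid} solves $N$ QPs, independently of each other, each with $n$ more variables than \eqref{eq:qp}. The test in Algorithm~\ref{alg:cover} inspects an arrangement of at most $p|\cS|+2n$ hyperplanes. For fixed $n$ this takes polynomially many arithmetic operations \cite{EOS}, and no statistical validation is involved.

The next theorem shows that \eqref{eq:N} cannot be substantially improved.

\begin{thm}\label{thm:lower}
Let $n\ge1$, $0<h\le1$ and $\Omega=[-1,1]^n$. There is a family of problems \eqref{eq:mpc} with two inputs and horizon one, all satisfying \eqref{eq:Delta} with $\mu=1$ and $\Delta=6$, that has the following properties.
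\begin{enumerate}
\item[(a)] For one member, every disjunctive lattice PWA function $f$ with $u^*-h<f\le u^*$ on $\Omega$ has at least $(7h)^{-n}$ terms, whatever its literals are.
\item[(b)] Another member has $u^*\equiv0$. Consider a deterministic method that accesses the problem only by solving \eqref{eq:qp} or \eqref{eq:prox} at adaptively chosen points, observing the solution, the active constraints and their multipliers. Suppose that it returns valid lower and upper bounds for every member. To reach a gap below $h$ on the member with $u^*\equiv0$, it needs at least $(7h)^{-n}$ samples.
\end{enumerate}
\end{thm}

Reversing the sign of $u$ gives the conjunctive version of (a). For these problems the lower bound equals $(\Delta/(42h))^n$, while \eqref{eq:N} with $\varepsilon_0=h$ equals $(8\Delta/h+22)^n$.

\begin{proof}
Measure distances in the norm $|x|_*=|x|/\sqrt n$, whose unit ball has volume at most $(2\pi e)^{n/2}$. Let $\cZ$ be a maximal subset of $\Omega$ with pairwise distances at least $3h$. The balls of radius $3h$ about its points cover $\Omega$, so
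\[
|\cZ|\ge\Big(\frac{2}{3h\sqrt{2\pi e}}\Big)^n\ge(7h)^{-n}.
\]
The open balls $B_z$ of radius $3h/2$ about the points $z\in\cZ$ are disjoint. Choose a finite set $\cZ'\supseteq\cZ$ that comes within distance $h$ of every boundary point of every $B_z$. Define the affine functions $b_z(x)=|x|_*^2-|x-z|_*^2$, and let $\psi=\max_{z\in\cZ'}b_z$.

For $T\subseteq\cZ$, let $\mathcal P(T)$ be the problem of minimizing $u^2+t^2$ over the inputs $(u,t)$ subject to
\[
t\ge1+b_z(x)\quad(z\in\cZ'),\qquad t+hu\ge1+h^2+b_z(x)\quad(z\in T).
\]
This has the form \eqref{eq:mpc} with zero state weights. On $\Omega^+=[-2,2]^n$ we have $b_z\le4$, so $(h,5)$ is feasible and $V\le26<\Delta^2$.

On the boundary of $B_z$,
\[
\psi-b_z\ge\tfrac94h^2-h^2>h^2 .
\]
The convex set $\{\psi-b_z\le h^2\}$ contains $z$, so it lies inside $B_z$. The solution of $\mathcal P(\emptyset)$ is $(0,\max\{0,1+\psi(x)\})$. For $x\notin B_z$, it satisfies the additional constraint indexed by $z$ strictly. Thus, in $\mathcal P(T)$,
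\begin{equation}\label{eq:zero}
u^*(x)=0\qquad\text{for }x\notin\bigcup\nolimits_{z\in T}B_z .
\end{equation}
At $x=z\in T$, the input $(h,1+|z|_*^2)$ is feasible, and both constraints indexed by $z$ are active. This input equals $(h,1)+|z|_*^2(0,1)$, a nonnegative combination of their inward normals. It is therefore optimal, and $u^*(z)=h$.

(a) Take $T=\cZ$. At each $z\in\cZ$, some term of $f$ is positive. Terms are concave, so a term positive at two such points $z,z'$ is positive on the segment between them. That segment contains a boundary point of $B_z$, at which $u^*=0$ by \eqref{eq:zero}. This contradicts $f\le u^*$. So $f$ has at least $|\cZ|$ terms.

(b) Run the method on $\mathcal P(\emptyset)$. If it takes fewer than $|\cZ|$ samples, some $B_z$ contains no sampled state. The additional constraint of $\mathcal P(\{z\})$ is inactive at all the observed solutions, so the same observations are correct for $\mathcal P(\{z\})$. The returned bounds at $z$ must then enclose both $0$ and $h$.
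\end{proof}

\begin{rem}
The problem $\mathcal P(\{z\})$ also shows that Assumption~\ref{as:complete} cannot simply be deleted from \eqref{eq:xuthm}. If the samples miss $B_z$, then $\hat f_{\rm d}=\hat f_{\rm c}=0$ and $\hat\varepsilon=0$, although $u^*(z)=h$. Different terms as in \eqref{eq:f}, or shifts as in Corollary~\ref{cor:xu}, are needed.
\end{rem}

\section{An illustrative example}

The following example is solved in closed form. It shows why the grid is placed in proximal coordinates.

\begin{exmp}\label{ex:thin}
Let $\Omega=[-1,1]$, $0<\theta\le\frac12$, and $J=x^2+u^2+t^2$ with inputs $(u,t)$. The constraints are
\[
\tfrac12(x+\theta u-t)\le w_1,\qquad\tfrac12(-x-\theta u-t)\le w_2 ,
\]
where $w_1,w_2$ are independent and uniform on $[-1,-\frac12]$. Put $b=-w_1-w_2\in[1,2]$ and $z=w_1-w_2\in[-\frac12,\frac12]$. The constraints then read $t\ge b+|x+\theta u-z|$. Both are active exactly when $|x-z|\le b\theta^2$, and on that interval
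\[
u^*(x)=(z-x)/\theta .
\]

This piece has slope $-1/\theta$, so the Lipschitz constant is unbounded as $\theta\to0$. Its interval has length at most $4\theta^2$, and $z$ has density at most $2$. Any $N$ states chosen in advance therefore find the piece with probability at most $8N\theta^2$. For a fixed grid of states, Assumption~\ref{as:complete} fails with probability tending to one.

In contrast, the hypotheses of Theorem~\ref{thm:complete} hold for every $\theta$ with $p=2$, $\sigma=\frac12$, $\mu=1$ and $\Delta=5$. So a single proximal grid finds all pieces with any prescribed confidence, uniformly in $\theta$. The reason is that $V'$ increases by more than $4b$ across the thin interval. By \eqref{eq:y}, with $D=1$ and $\beta=5$, the interval has length more than $2/25$ in the proximal coordinate.
\end{exmp}

\section{Conclusions and future work}

We have constructed lattice PWA lower and upper bounds on the linear MPC law that need no assumption about which affine pieces were sampled. On a box with a fixed feasibility margin, a gap $\varepsilon\le\Delta$ is reached with $(O(\Delta/\varepsilon))^n$ samples and terms, and this is optimal up to an absolute constant in the base. For fixed $n$ and most constraint offsets, a proximal grid of polynomial size satisfies the complete sampling assumption of \cite{Xu21} and gives error-free approximations.

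The results are theoretical, and no numerical experiments are reported. The grid in Theorem~\ref{thm:complete} has degree $n(n+1)$ in $p\Delta/\sigma$, and we have not shown that this degree is necessary. That theorem also perturbs the offsets independently at each stage. Perturbations shared by all stages, and adaptive refinement of the proximal grid, are left for future work.

\begin{thebibliography}{99}\small
\bibitem{BMDP} A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. \emph{Automatica}, 38(1):3--20, 2002.
\bibitem{Wen} C. Wen, X. Ma, and B. E. Ydstie. Analytical expression of explicit MPC solution via lattice piecewise-affine function. \emph{Automatica}, 45(4):910--917, 2009.
\bibitem{Xu16} J. Xu, T. J. J. van den Boom, B. De Schutter, and S. Wang. Irredundant lattice representations of continuous piecewise affine functions. \emph{Automatica}, 70:109--120, 2016.
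\bibitem{Xu21} J. Xu, Y. Lou, B. De Schutter, and Z. Xiong. Error-free approximation of explicit linear MPC through lattice piecewise affine expression. arXiv:2110.00201, 2021.
\bibitem{Hertneck} M. Hertneck, J. K\"ohler, S. Trimpe, and F. Allg\"ower. Learning an approximate model predictive controller with guarantees. \emph{IEEE Control Systems Letters}, 2(3):543--548, 2018.
\bibitem{Fabiani} F. Fabiani and P. J. Goulart. Reliably-stabilizing piecewise-affine neural network controllers. \emph{IEEE Transactions on Automatic Control}, 68(9), 2023.
\bibitem{Bemporad26} A. Bemporad. Worst-case nonlinear regression with error bounds. arXiv:2601.12334, 2026.
\bibitem{Canale} M. Canale, L. Fagiano, and M. Milanese. Efficient model predictive control for nonlinear systems via function approximation techniques. \emph{IEEE Transactions on Automatic Control}, 55(8), 2010.
\bibitem{LLY} X. Li, K. Liu, and K. You. APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862, 2026.
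\bibitem{Zuliani} R. Zuliani and B. A\c{c}{\i}kme\c{s}e. Taylor-made MPC: sample-efficient solution maps for parametric QPs. arXiv:2612.21218, 2026.
\bibitem{JG} T. A. Johansen and A. Grancharova. Approximate explicit constrained linear model predictive control via orthogonal search tree. \emph{IEEE Transactions on Automatic Control}, 48(5):810--815, 2003.
\bibitem{BF} A. Bemporad and C. Filippi. An algorithm for approximate multiparametric convex programming. \emph{Computational Optimization and Applications}, 35:87--108, 2006.
\bibitem{JM} C. N. Jones and M. Morari. Polytopic approximation of explicit model predictive controllers. \emph{IEEE Transactions on Automatic Control}, 55(11):2542--2553, 2010.
\bibitem{Minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29:341--346, 1962.
\bibitem{Dudley} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10:227--236, 1974.
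\bibitem{Bronshtein} E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17:393--398, 1976.
\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3):385--463, 2004.
\bibitem{KS} J. A. Kelner and D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. In \emph{ACM Symposium on Theory of Computing}, 2006.
\bibitem{LS} Y. Li and Y. Singer. The well tempered Lasso. arXiv:1806.03190, 2018.
\bibitem{HR} B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. In \emph{Advances in Neural Information Processing Systems}, 2019.
\bibitem{EOS} H. Edelsbrunner, J. O'Rourke, and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. \emph{SIAM Journal on Computing}, 15(2):341--363, 1986.
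\end{thebibliography}

\end{document}
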